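\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Rank}{rank}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}

\title{\LARGE \bf
Forward-Flatness up to Redundant Inputs of Analytic
Discrete-Time Systems at Arbitrary Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that an analytic submersive discrete-time system becomes
forward-flat around an equilibrium after adding finitely many redundant
inputs if and only if its variational system satisfies a B\'ezout identity
without backward-shifts. No further rank assumptions and no integrability
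conditions are needed, and the number of inputs is arbitrary. The condition
is expressed by a finite sequence of modules of vector fields, which also
yields a flat output and a triangular parameterization with the least
possible number of shifts. Polynomial examples show that at singular
equilibria the redundant inputs can be indispensable, that a flat two-input
system may have neither a triangular normal form nor a flat output depending
only on the state, and that the number of shifts is not bounded by the
numbers of states and inputs.
\end{abstract}

\section{Introduction}

Flatness goes back to the work of Fliess, L\'evine, Martin and Rouchon on
continuous-time systems \cite{FLMR}. The trajectories of a flat system
correspond one-to-one to the unconstrained trajectories of a flat output,
which makes planning and tracking problems easy. Finding out whether such an
output exists is hard. The general conditions start from a basis of the
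variational system and ask whether it can be made integrable, see e.g.\
\cite{Levine}.

In discrete time, shifts take the place of derivatives. If only
forward-shifts are admitted, as in \cite{KaldmaeKotta}, one speaks of
forward-flatness. This is the notion studied here, and we call it flatness
for short. The wider notion with shifts in both directions is treated in
\cite{Trajectory}. Conditions in terms of the integrability of one-forms are
also available in discrete time, see \cite{ABKM} and \cite{Kaldmae}.

For forward-flat systems there is a much more explicit theory. Kolar,
Sch\"oberl and Diwold showed that they can be decomposed repeatedly and have
a flat output which depends only on the state \cite{Decomposition}. This led
to a test by a sequence of distributions \cite{Test}, which extends the
linearization test of Grizzle \cite{Grizzle}. By straightening out these
distributions, Diwold, Kolar and Sch\"oberl obtained an explicit triangular
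normal form for two inputs \cite{NormalForm}. A dual test \cite{Dual} and
tests for backward-flatness \cite{Backward1}, \cite{Backward2} followed.
This theory requires the distributions or codistributions involved to have
constant dimension near the equilibrium under consideration, whereas the
definition of flatness does not. We call an equilibrium singular if the
requirement fails. At such a point, a flat output found nearby may break
down because it was badly chosen or because none exists. In continuous time,
this is the distinction between apparent and intrinsic singularities
\cite{KLO}. The tests above do not separate the two cases.

In this paper we consider analytic submersive systems at an arbitrary
equilibrium. We call a system stably flat if it becomes flat after adding
finitely many redundant inputs, i.e., inputs that do not enter the system
equations. Such inputs are free signals inside the controller. They leave the
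plant unchanged, and all its trajectories near the equilibrium are still
parameterized by a flat output. Our main result states that a system is
stably flat if and only if its variational system satisfies a B\'ezout
identity whose coefficients contain no backward-shifts. Thus a linear
equation settles the question, and no integrability problem remains. An
equivalent condition is obtained by replacing the distributions of
\cite{Test} by modules of vector fields. The proof constructs a flat output
and determines the least number of shifts in a parameterization. Under the
assumptions of \cite{Test} the redundant inputs are unnecessary, so that the
identity then characterizes flatness itself.

At singular equilibria, the identity is necessary for flatness without
redundant inputs, but we prove that it is not sufficient, even for two
inputs. We do not characterize that narrower property. We also show that the
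normal form of \cite{NormalForm} and the state-dependent flat outputs of
\cite{Decomposition} can cease to exist for systems that are flat at a
singular equilibrium, and that the number of shifts has no bound in terms of
the dimensions.

Several ideas are borrowed from elsewhere. For linear systems with variable
coefficients, Quadrat and Robertz used stably free modules to write a system
as the projection of a flat one \cite{QR}. Composing the flows of generators
of a singular foliation is the construction of bi-submersions by
Androulidakis and Skandalis \cite{AS}. Our reduction step is a counterpart of
the decomposition of \cite{Decomposition} and of Williams' state amalgamation
in symbolic dynamics \cite{Williams}. Both form a quotient of the state
space, which need not be a manifold at a singular point. We avoid the
quotient by turning the flow parameters into inputs.

Section~\ref{sec:flat} fixes the definitions and introduces the sequence of
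modules. Section~\ref{sec:trans} contains the reduction step, and
Section~\ref{sec:main} the main theorem and its consequences. The phenomena
specific to singular equilibria are established in Section~\ref{sec:ex}.

\section{Flatness and Stable Flatness}\label{sec:flat}

We study systems
\begin{equation}\label{eq:sys}
x^{+}=f(x,u)
\end{equation}
with $\dim(x)=n\geq1$ and $\dim(u)=m$ near an equilibrium, which we place at
the origin. The standing assumptions are that $f$ is real analytic and
submersive, i.e., $\Rank(\partial_{(x,u)}f)=n$ at the origin. We write
\[
A=\partial_{x}f\,,\qquad B=\partial_{u}f
\]
and assume nothing about the rank of $B$.

All functions are germs at the origin, and are analytic unless stated
otherwise. By $\cO_{x}$, $\cO_{x,u}$, etc.\ we denote the rings of convergent
power series in the indicated variables. They are local and Noetherian. The
ring $\cR$ consists of the convergent power series in finitely many of the
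variables $x,u,u_{[1]},u_{[2]},\dots$, and carries the forward-shift
\[
\delta(h)=h(f(x,u),u_{[1]},u_{[2]},\dots)\,.
\]
We also write $h^{+}=\delta(h)$ and $h_{[j]}=\delta^{j}(h)$. Vector fields on
the state space are identified with columns in $\cO_{x}^{n}$. For a submodule
$M\subset\cO_{x}^{n}$, the symbols $\cO_{x,u}M$ and $\cR M$ stand for the
finite linear combinations of elements of $M$ with coefficients in the larger
ring.

\begin{defn}\label{def:flat}
The system \eqref{eq:sys} is \emph{flat} if there are $y\in\cR^{m}$ with
$y(0)=0$ and an analytic map $F$ such that
\begin{equation}\label{eq:param}
(x,u)=F(y,y_{[1]},\dots,y_{[r]})\,.
\end{equation}
Then $y$ is a \emph{flat output}, and the least possible $r$ is its
\emph{order}. The system is \emph{stably flat} if, for some $d\geq0$, it is
flat when regarded as a system with the $m+d$ inputs $(u,w)$. The components
of $w$ are called \emph{redundant inputs}.
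\end{defn}

The shifts of a flat output have linearly independent differentials at the
origin. Indeed, the differentials at the origin of all elements of $\cR$ form
an $\mathbb{R}[\delta]$-module $L$. It is generated by the $m$ elements
$\mathrm{d}y^{i}$ and contains the free module of rank $m$ generated by
$\mathrm{d}u$. Hence the $\mathrm{d}y^{i}$ are a basis of $L$. Consequently,
$y,y_{[1]},\dots$ can be used as coordinates for $\cR$.

The test of \cite{Test} starts with $\Delta_{0}=0$. Given a distribution
$\Delta_{k}$ on the state space, let $E_{k}$ be spanned by $\Delta_{k}$ and
$\partial_{u}$. Let $D_{k}\subset E_{k}$ be the largest projectable
subdistribution, which contains all vector fields of $E_{k}$ that have a
well-defined pushforward by $f$. Then $\Delta_{k+1}=f_{*}(D_{k})$.

\begin{thm}[\cite{Test}]\label{thm:known}
Suppose that $\Rank(B)=m$ and that these distributions have constant
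dimension near the equilibrium. Then \eqref{eq:sys} is flat if and only if
$\dim(\Delta_{k})=n$ for some $k$.
\end{thm}

This sequence stops after at most $n$ steps. At a singular point one also has
to record where, and to which order, the vector fields vanish. We therefore
use modules.

\begin{alg}\label{alg:modules}\ \\
\textbf{Step $0$}: Set $M_{0}=0$.\\
\textbf{Step $k+1$}: Let $M_{k+1}$ be the $\cO_{x}$-module of all
$\xi\in\cO_{x}^{n}$ such that
\begin{equation}\label{eq:lift}
\xi\circ f=Aa+Bb
\end{equation}
for some $a\in\cO_{x,u}M_{k}$ and $b\in\cO_{x,u}^{m}$.\\
\textbf{Stop} at the first index $\bar{k}$ with $M_{\bar{k}+1}=M_{\bar{k}}$.
\end{alg}

Equation \eqref{eq:lift} says that $a\partial_{x}+b\partial_{u}$ is
projectable with pushforward $\xi$. In particular, the modules are invariant
under state- and input transformations.

\begin{lem}\label{lem:basic}
The modules $M_{k}$ are nested and closed under Lie brackets, the algorithm
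stops, and $M_{k}=M_{\bar{k}}$ for $k\geq\bar{k}$. Redundant inputs do not
change the modules.
\end{lem}

\begin{proof}
The passage from $M_{k}$ to $M_{k+1}$ preserves inclusions, and
$M_{0}\subset M_{1}$. So the sequence increases, and it is constant after the
first repetition. A repetition occurs since $\cO_{x}$ is Noetherian. If
$M_{k}$ is closed under brackets, so is the $\cO_{x,u}$-module generated by
$M_{k}$ and $\partial_{u}$. Brackets of $f$-related vector fields are
$f$-related, so $M_{k+1}$ is closed as well. Finally, if $a$ and $b$ in
\eqref{eq:lift} depend on redundant inputs $w$, we can set $w=0$.
\end{proof}

\begin{example}\label{ex:intrinsic}
The system
\[
x^{1,+}=x^{2}+u^{1}u^{2}\,,\qquad x^{2,+}=u^{1}
\]
has a controllable linearization at the origin, and $x$ is a flat output at
all equilibria with $u^{1}\neq0$. Suppose that all elements of $M_{k}$ vanish
at the origin. Evaluating \eqref{eq:lift} at $x=0$, $u^{1}=0$ gives
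$\xi^{1}(0)=u^{2}\xi^{2}(0)$ for all small $u^{2}$, and hence $\xi(0)=0$. By
induction, $M_{\bar{k}}\neq\cO_{x}^{2}$. Theorem~\ref{thm:main} will show
that the system is not stably flat at the origin.
\end{example}

The next two lemmas link the modules to the shift operator.

\begin{lem}\label{lem:coeff}
Let $M\subset\cO_{x}^{n}$ be a submodule and $p$ a finite set of further
variables. An element $\eta\in\cO_{x,p}^{n}$ lies in $\cO_{x,p}M$ if and only
if all its Taylor coefficients with respect to $p$ lie in $M$.
\end{lem}

\begin{proof}
Necessity is clear. If the coefficients lie in $M$, then
$\eta\in\cO_{x,p}M+(p)^{s}\cO_{x,p}^{n}$ for every $s$, where $(p)$ is the
ideal generated by $p$. Krull's intersection theorem, applied to
$\cO_{x,p}^{n}/\cO_{x,p}M$, gives the claim.
\end{proof}

\begin{lem}\label{lem:shift}
An element $\eta\in\cR^{n}$ lies in $\cR M_{k+1}$ if and only if
$\delta(\eta)=Aa+Bb$ for some $a\in\cR M_{k}$ and $b\in\cR^{m}$.
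\end{lem}

\begin{proof}
If $\eta=\sum c_{i}\xi_{i}$ with $\xi_{i}\in M_{k+1}$, then \eqref{eq:lift}
yields
\begin{equation}\label{eq:shiftlift}
\delta(\eta)=A\sum\delta(c_{i})a_{i}+B\sum\delta(c_{i})b_{i}\,.
\end{equation}
For the converse, let $\eta_{\alpha}(x)$ be the Taylor coefficients of $\eta$
with respect to $u,u_{[1]},\dots$. Those of $\delta(\eta)$ with respect to
$u_{[1]},u_{[2]},\dots$ are $\eta_{\alpha}\circ f$. The matrices $A$ and $B$
do not depend on the latter variables. Comparing coefficients in
$\delta(\eta)=Aa+Bb$ therefore shows $\eta_{\alpha}\in M_{k+1}$, and
Lemma~\ref{lem:coeff} applies.
\end{proof}

\section{Transformations with Redundant Inputs}\label{sec:trans}

The constructions of \cite{Decomposition} and \cite{NormalForm} straighten
out projectable vector fields and their pushforwards. This is impossible for
a vector field $\xi\neq0$ that vanishes at the equilibrium. With an
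additional variable $w$, however, $\xi+\partial_{w}$ can always be
straightened out. We now do this for several vector fields at once.

For $\xi_{1},\dots,\xi_{d}\in\cO_{x}^{n}$ with flows
$\phi^{1}_{t},\dots,\phi^{d}_{t}$, define
\begin{equation}\label{eq:Phi}
\Phi(x,w)=\phi^{1}_{w^{1}}\circ\dots\circ\phi^{d}_{w^{d}}(x)\,.
\end{equation}
This map is analytic and satisfies $\Phi(x,0)=x$.

\begin{lem}\label{lem:flows}
Let $M\subset\cO_{x}^{n}$ be a submodule which is closed under Lie brackets
and contains $\xi_{1},\dots,\xi_{d}$. Let $M^{\Phi}$ be the
$\cO_{x,w}$-module generated by all $\eta\circ\Phi$ with $\eta\in M$. Then
\[
M^{\Phi}=(\partial_{x}\Phi)\,\cO_{x,w}M\,.
\]
If $\xi_{1},\dots,\xi_{d}$ generate $M$, then also
\[
M^{\Phi}=(\partial_{w}\Phi)\,\cO_{x,w}^{d}\,.
\]
\end{lem}

We prove this lemma in the appendix. Now choose $\xi_{1},\dots,\xi_{d}$ as
generators of $M_{1}$, so that $\xi_{i}\circ f=Bb_{i}$. The flow of
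$b_{i}\partial_{u}$ keeps $x$ fixed and is mapped by $f$ to the flow of
$\xi_{i}$. Composing these flows in the same order as in \eqref{eq:Phi} gives
a map $(x,u)\mapsto(x,\Psi(x,u,w))$ with $\Psi(x,u,0)=u$ and
\begin{equation}\label{eq:intertwine}
f(x,\Psi(x,u,w))=\Phi(f(x,u),w)\,.
\end{equation}

\begin{lem}\label{lem:reduction}
Add $d$ redundant inputs $w$ to \eqref{eq:sys}. The substitution
\begin{equation}\label{eq:subst}
x=\Phi(\tilde{x},w)\,,\qquad u=\Psi(x,\tilde{u},w^{+})
\end{equation}
can be solved for $(\tilde{x},\tilde{u})$ and transforms the system into
\begin{equation}\label{eq:reduced}
\tilde{x}^{+}=f(\Phi(\tilde{x},w),\tilde{u})\,.
\end{equation}
This is an analytic submersive system with the inputs $(\tilde{u},w)$. Its
modules are $\tilde{M}_{k}=M_{k+1}$ for all $k\geq1$.
\end{lem}

\begin{proof}
Solvability follows from $\Phi(x,0)=x$ and $\Psi(x,u,0)=u$. By
\eqref{eq:intertwine}, the equation $x^{+}=f(x,u)$ becomes
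\[
\Phi(\tilde{x}^{+},w^{+})=\Phi(f(x,\tilde{u}),w^{+})\,,
\]
which is equivalent to \eqref{eq:reduced}. For $w=0$ the right-hand side of
\eqref{eq:reduced} is $f$, so it is submersive.

By the chain rule, $\xi\in\tilde{M}_{k}$ means that $\xi\circ f=Aa+Bb$, where
$f$, $A$, $B$ are evaluated at $(\Phi(\tilde{x},w),\tilde{u})$, the vector
$b$ is arbitrary, and
\[
a\in(\partial_{x}\Phi)\,\cO_{\tilde{x},\tilde{u},w}\tilde{M}_{k-1}
+(\partial_{w}\Phi)\,\cO_{\tilde{x},\tilde{u},w}^{d}\,.
\]
For $k=1$ the first summand is zero, and for $k\geq2$ we may assume
$\tilde{M}_{k-1}=M_{k}$ by induction. In both cases, Lemma~\ref{lem:flows}
and $M_{1}\subset M_{k}$ show that the sum is generated by the vectors
$\eta\circ\Phi$ with $\eta\in M_{k}$. In the coordinates
$(x,\tilde{u},w)$ with $x=\Phi(\tilde{x},w)$, the condition on $\xi$ is
therefore exactly \eqref{eq:lift}, with $w$ as a redundant input. By
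Lemma~\ref{lem:basic}, it is equivalent to $\xi\in M_{k+1}$.
\end{proof}

Thus the step keeps the state dimension and shortens the sequence of modules
by one. Neither \eqref{eq:subst} nor its inverse contains a backward-shift.

\section{Necessary and Sufficient Conditions}\label{sec:main}

\subsection{Characterization and Triangular Parameterization}

The variational system of \eqref{eq:sys} is
\[
(A-\delta I)\,\mathrm{d}x+B\,\mathrm{d}u=0\,.
\]
Its coefficients lie in the ring $\cR[\delta]$ of operators
$\sum c_{j}\delta^{j}$, with the multiplication rule $\delta c=c^{+}\delta$.
Note that $\cR$ contains no backward-shifts of the system variables.

\begin{thm}\label{thm:main}
For an analytic submersive system \eqref{eq:sys} at an equilibrium, the
following are equivalent.
\begin{itemize}
\item[(i)] The system is stably flat.
\item[(ii)] $M_{\bar{k}}=\cO_{x}^{n}$.
\item[(iii)] There are $P\in\cR[\delta]^{n\times n}$ and
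$Q\in\cR[\delta]^{m\times n}$ with
\begin{equation}\label{eq:bezout}
(A-\delta I)P+BQ=I\,.
\end{equation}
\end{itemize}
If they hold, every flat output, for any number of redundant inputs, has
order at least $\bar{k}$. The order $\bar{k}$ is attained by a flat output
\begin{equation}\label{eq:output}
y=\varphi(x,u,w,w^{+})\,,\quad w=(w_{1},\dots,w_{\bar{k}-1})\,,
\end{equation}
where $\dim(w_{k})$ is the minimal number of generators of $M_{k}$. Its
parameterization has the triangular form
\begin{equation}\label{eq:triangular}
\begin{aligned}
w_{\bar{k}-1}&=g_{\bar{k}-1}(y,y^{+})\\
w_{\bar{k}-2}&=g_{\bar{k}-2}(y,y^{+},w_{\bar{k}-1}^{+})\\
&\ \ \vdots\\
w_{1}&=g_{1}(y,y^{+},w_{\bar{k}-1}^{+},\dots,w_{2}^{+})\\
(x,u)&=g_{0}(y,y^{+},w_{\bar{k}-1}^{+},\dots,w_{1}^{+})\,.
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
\emph{(i) implies (ii), and the lower bound.} By Lemma~\ref{lem:basic} we may
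count the redundant inputs as part of $u$. Let $y$ be a flat output of order
$r$, and write $F=(F_{x},F_{u})$ in \eqref{eq:param}. The shifts of $y$ are
independent, and $\delta(F_{x})=f\circ F$ does not contain $y_{[r+1]}$. Hence
$F_{x}$ does not contain $y_{[r]}$, and
\[
F_{x}(y_{[1]},\dots,y_{[r]})=f(F(y,\dots,y_{[r]}))\,.
\]
Regard $G_{j}=\partial_{y_{[j]}}F_{x}$ and $H_{j}=\partial_{y_{[j]}}F_{u}$ as
matrices over $\cR$. Differentiation with respect to $y_{[j]}$ gives
\[
\delta(G_{j-1})=AG_{j}+BH_{j}\,,\quad j=1,\dots,r\,.
\]
Starting from $G_{r}=0$, Lemma~\ref{lem:shift} shows that the columns of
$G_{j}$ lie in $\cR M_{r-j}\subset\cR M_{r}$. Differentiating
$x=F_{x}(y,\dots,y_{[r-1]})$ with respect to $x$ gives
$I=\sum_{j}G_{j}\,\partial_{x}y_{[j]}$. So the unit vectors lie in
$\cR M_{r}$, and by Lemma~\ref{lem:coeff} in $M_{r}$. This proves (ii) and
$\bar{k}\leq r$.

\emph{(ii) implies (i), with \eqref{eq:output} and \eqref{eq:triangular}.} We
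use induction on $\bar{k}$. If $\bar{k}=1$, then \eqref{eq:lift} for the unit
vectors shows that $B$ has rank $n$ at the origin. Select $m-n$ components
$u'$ of $u$ such that $(x,f,u')$ are coordinates. Then $y=(x,u')$ is a flat
output with $(x,u)=g_{0}(y,y^{+})$.

If $\bar{k}\geq2$, apply Lemma~\ref{lem:reduction} to a minimal set of
generators of $M_{1}$, and call the redundant inputs $w_{1}$. The modules of
\eqref{eq:reduced} are $M_{2},\dots,M_{\bar{k}}$. By induction, after adding
$w'=(w_{2},\dots,w_{\bar{k}-1})$ this system has a flat output
\[
y=\tilde{\varphi}(\tilde{x},\tilde{u},w_{1},w',(w')^{+})\,.
\]
Moreover, $w'$ is given by the corresponding rows of \eqref{eq:triangular},
and $(\tilde{x},\tilde{u},w_{1})$ is a function of $y,y^{+},(w')^{+}$.
Inserting this function into \eqref{eq:subst} gives the last row of
\eqref{eq:triangular}. Inserting the inverse of \eqref{eq:subst} into
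$\tilde{\varphi}$ gives \eqref{eq:output}. The number of components of $y$ is
$m+\dim(w)$. Reading \eqref{eq:triangular} from the top, $w_{k}$ involves at
most $\bar{k}-k$ shifts of $y$, and $(x,u)$ at most $\bar{k}$.

\emph{(ii) is equivalent to (iii).} Write
$P=\sum_{j\geq1}Z_{j}\delta^{j-1}$ and $Q=\sum_{j\geq1}W_{j}\delta^{j-1}$.
Comparing powers of $\delta$ shows that \eqref{eq:bezout} is solvable if and
only if, for some $N$, the equations
\begin{equation}\label{eq:chain}
\begin{gathered}
\delta(Z_{j-1})=AZ_{j}+BW_{j}\,,\quad j=1,\dots,N\,,\\
Z_{0}=I\,,\qquad Z_{N}=0
\end{gathered}
\end{equation}
are solvable over $\cR$. By $N$ applications of Lemma~\ref{lem:shift}, they
are solvable if and only if the columns of $I$ lie in $\cR M_{N}$, that is,
$M_{N}=\cO_{x}^{n}$.
\end{proof}

For a linear system, (iii) is the Hautus test for reachability. In general it
is stronger than reachability of the linearization at the equilibrium, as
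Example~\ref{ex:intrinsic} shows.

\begin{cor}\label{cor:regular}
Under the assumptions of Theorem~\ref{thm:known}, the system is flat if and
only if \eqref{eq:bezout} is solvable.
\end{cor}

\begin{proof}
Since $D_{k}$ contains all projectable vector fields of $E_{k}$, induction
shows that every element of $M_{k}$ belongs to $\Delta_{k}$. So (ii) implies
$\dim(\Delta_{\bar{k}})=n$, and Theorem~\ref{thm:known} gives flatness. The
converse is contained in Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
For polynomial $f$, Algorithm~\ref{alg:modules} can also be run over
polynomial rings, where each step is an elimination with Gr\"obner bases. The
resulting modules are contained in the $M_{k}$. If they reach
$\mathbb{R}[x]^{n}$, the system is therefore stably flat.
\end{rem}

\subsection{Smooth Flat Outputs}

In \cite{Test} and \cite{NormalForm}, flat outputs and parameterizations are
only required to be smooth. For algebraic systems this does not enlarge the
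class of stably flat systems.

Call a solution of \eqref{eq:chain} \emph{nested} if $Z_{j}$ and $W_{j}$
depend only on $x,u,\dots,u_{[j-1]}$. If $M_{N}=\cO_{x}^{n}$, then the
solution constructed by means of \eqref{eq:shiftlift} is nested, because each
step shifts the coefficients once.

We use the nested approximation theorem \cite{Popescu}, whose linear case is
also proved in \cite{CPR}. It concerns a finite system of linear equations
whose coefficients are algebraic power series in $s^{1},\dots,s^{l}$. If
there is a formal solution in which the $i$-th unknown depends only on
$s^{1},\dots,s^{l_{i}}$, then there is an algebraic, and hence convergent,
solution with the same property.

\begin{cor}\label{cor:smooth}
Let the components of $f$ be algebraic power series, e.g.\ polynomials. If
the system is stably flat with a smooth flat output and a smooth
parameterization, then (i)--(iii) hold.
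\end{cor}

\begin{proof}
Taylor expansion gives a formal flat output. Lemmas~\ref{lem:basic}--\ref{lem:shift}
and the first part of the proof of Theorem~\ref{thm:main} apply without
change to formal power series. So \eqref{eq:chain} has a nested formal
solution. Let $\zeta$ consist of $m$ components of $(x,u)$ such that
$(f,\zeta)$ is a local diffeomorphism. Then
\[
s=(x_{[N]},\zeta_{[N-1]},\dots,\zeta)
\]
are coordinates, and their first $n+jm$ components are related to
$(x_{[N-j]},u_{[N-j]},\dots,u_{[N-1]})$ by an invertible algebraic
transformation. Apply $\delta^{N-j}$ to the $j$-th equation of
\eqref{eq:chain}. This gives linear equations with algebraic coefficients for
the unknowns $\delta^{N-j}(Z_{j})$ and $\delta^{N-j}(W_{j})$, which are
required to depend only on the first $n+jm$ components of $s$. Nested
approximation provides a convergent solution. Undoing the shifts, we obtain a
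solution of \eqref{eq:chain} over $\cR$.
\end{proof}

\subsection{An Interpretation in Reversed Time}

Stable flatness can also be expressed by a control problem in which no
redundant inputs appear. Let $z^{+}=g(z,v)$ be an analytic submersive plant
with an equilibrium at the origin. Complete $g$ by components $\zeta$ of
$(z,v)$ to a local diffeomorphism and solve for $z=f(z^{+},\zeta)$. The
system \eqref{eq:sys} with this $f$ is the associated system of
\cite{Backward1}. Its forward-flatness corresponds to backward-flatness of
the plant, which is known to give tracking laws that need no future values of
the reference \cite{Backward2}.

With subscripts denoting time and a star denoting the reference, we say that
the plant admits \emph{$N$-step tracking without preview} if there are
analytic control laws
\[
v_{j}=\kappa_{j}(z_{0},z_{0}^{*},v_{0}^{*},\dots,v_{j}^{*})\,,
\quad j=0,\dots,N-1\,,
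\]
which reduce to $v_{j}=v_{j}^{*}$ for $z_{0}=z_{0}^{*}$, and achieve
$z_{N}=z_{N}^{*}$ for all initial states and reference trajectories near the
origin.

\begin{cor}
The plant admits $N$-step tracking without preview if and only if its
associated system is stably flat with $\bar{k}\leq N$.
\end{cor}

\begin{proof}
The part of a plant trajectory up to time $j$ has the coordinates
$(z_{j},\zeta_{j-1},\dots,\zeta_{0})$. Substitute them for
$(x,u,\dots,u_{[j-1]})$ in $Z_{j}$ and $W_{j}$. Then \eqref{eq:chain} becomes
the linearization of $z_{j-1}=f(z_{j},\zeta_{j-1})$. Thus a nested solution
amounts to $n$ vector fields on the manifold of trajectories of length $N$
which project to every initial part, project to
$\partial_{z_{0}^{1}},\dots,\partial_{z_{0}^{n}}$, and leave $z_{N}$ fixed.

Given such vector fields, apply their flows successively to the reference,
for the times $z_{0}^{i}-z_{0}^{*,i}$. The inputs of the resulting trajectory
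define the $\kappa_{j}$. Conversely, differentiating the controlled
trajectory with respect to $z_{0}$ at $z_{0}=z_{0}^{*}$ gives such vector
fields. A nested solution exists if and only if $M_{N}=\cO_{x}^{n}$, so
Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

All systems in this section are polynomial and are considered at the origin.
Angle brackets denote the $\cO_{x}$-module generated by the listed vector
fields.

\subsection{A Flat Two-Input System without Triangular Form}

Let $s=(u^{1})^{2}+(u^{2})^{2}$ and consider
\begin{equation}\label{eq:rot}
\begin{aligned}
x^{1,+}&=u^{1}\\
x^{2,+}&=u^{2}\\
x^{3,+}&=x^{1}+(x^{2})^{2}s\,.
\end{aligned}
\end{equation}
Eliminating $b$ from \eqref{eq:lift}, we find that $\xi\in M_{k+1}$ if and
only if
\[
\xi^{3}\circ f-2(x^{2})^{2}\bigl((x^{1}\xi^{1}+x^{2}\xi^{2})\circ f\bigr)
\]
lies in the ideal $J_{k}\subset\cO_{x,u}$ generated by all
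$\eta^{1}+2x^{2}s\,\eta^{2}$ with $\eta\in M_{k}$. Using $(f,x^{2},x^{3})$ as
coordinates, we get
\begin{align*}
J_{0}&=0\,, & M_{1}&=\langle x^{2}\partial_{x^{1}}-x^{1}\partial_{x^{2}}\rangle\,,\\
J_{1}&=(x^{2})\,, & M_{2}&=\langle\partial_{x^{1}},\partial_{x^{2}}\rangle\,,\\
J_{2}&=(1)\,, & M_{3}&=\cO_{x}^{3}\,.
\end{align*}
So the system is stably flat with $\bar{k}=3$. It is even flat, with
\[
y^{1}=x^{3}\,,\qquad y^{2}=x^{2}\sqrt{1-2x^{1}s-(x^{2}s)^{2}}\,.
\]
Indeed, $(y^{1}_{[1]})^{2}+(y^{2})^{2}=(x^{1})^{2}+(x^{2})^{2}$, and shifting
this identity expresses $s$ by the flat output. The implicit function theorem
then gives $x^{1},x^{2}$ from $y^{1}_{[1]},y^{2},s$, and another shift gives
$u$.

Nevertheless, \eqref{eq:rot} cannot be brought into the triangular form of
\cite{NormalForm} around the origin. The rank condition for the last block of
that form provides a vector field $\xi$ with $\xi(0)\neq0$ and
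$\xi\circ f=Bb$. But this equation forces $\xi^{3}=0$ and
$x^{1}\xi^{1}+x^{2}\xi^{2}=0$, and hence $\xi(0)=0$, also for smooth $\xi$.

There is no flat output $y=\varphi(x)$ either. Otherwise, complete $y$ by a
function $z$ to state coordinates. If the parameterization of $z$ contained
shifts of order two or higher, then $y,y^{+},z,z^{+}$ would be six
independent functions of the five variables $(x,u)$. So $x$ is a function of
$y,y^{+}$, and $y$ has order at most two. This contradicts $\bar{k}=3$.

\subsection{A System which Needs a Redundant Input}

\begin{thm}\label{thm:nocancel}
The two-input system
\begin{equation}\label{eq:nocancel}
\begin{aligned}
x^{1,+}&=x^{1}+x^{2}\\
x^{2,+}&=(x^{3}-x^{2}u^{1})(1+u^{2})\\
x^{3,+}&=u^{1}
\end{aligned}
\end{equation}
is flat around the origin after adding one redundant input. Without it, the
system is not flat around the origin, not even with a smooth flat output.
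\end{thm}

Let $t_{j},p_{j},a_{j},e_{j}$ denote the $j$-th shifts of
$x^{1},x^{2},x^{3},(1+u^{2})^{-1}$. The system equations then read
\begin{equation}\label{eq:relation}
p_{j}=t_{j+1}-t_{j}\,,\qquad a_{j}-p_{j}a_{j+1}=p_{j+1}e_{j}\,.
\end{equation}
With one redundant input $w$, put
\[
y=(t_{0}\,,\ a_{0}+w+p_{0}w_{[1]}\,,\ e_{0}-1-p_{0}w_{[2]})\,.
\]
The first component determines all $p_{j}$, and \eqref{eq:relation} gives
\[
w=y^{2}-p_{0}y^{2}_{[1]}-p_{1}(1+y^{3})\,.
\]
From $w$ we recover $a_{0}$ and $e_{0}$, so $y$ is a flat output. The second
assertion is proved in the appendix. The example is modeled on the stably
free, non-free ideals of skew polynomial rings in \cite{Stafford}. Delaying
$u^{2}$ by one step changes neither $\cR$ nor $\delta$, and gives an example
with $\Rank(B)=2$.

\subsection{Flat Systems of Arbitrarily High Order}

For an integer $l\geq1$, write $t=x^{1}$ and consider
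\begin{equation}\label{eq:long}
\begin{gathered}
t^{+}=t+p\,,\qquad x^{2,+}=u^{1}\,,\\
p=(1+u^{2})(x^{2}-tu^{1}-t^{l}u^{3})\,,
\end{gathered}
\end{equation}
where superscripts on $t$ are powers. We claim that
\[
M_{k}=\langle t^{l-k+1}\partial_{t}\,,\ t^{l-k}\partial_{x^{2}}\rangle\,,
\quad k=1,\dots,l\,.
\]
If $k=0$, or if $M_{k}$ has this form, then \eqref{eq:lift} is solvable if
and only if
\[
\xi^{1}\circ f+(1+u^{2})\,t\,(\xi^{2}\circ f)\in(p,t^{l-k})\,.
\]
On the hypersurface $p=0$, the variables $(t,u)$ are coordinates and
$f=(t,u^{1})$. So the condition says that $t^{l-k}$ divides $\xi^{1}$ and
$t\xi^{2}$. This proves the claim and $M_{l+1}=\cO_{x}^{2}$. Hence
$\bar{k}=l+1$.

One redundant input suffices for every $l$. The function
$h=\sum_{j=0}^{l-1}t^{j}w_{[j]}$ satisfies
\[
h-th^{+}=w+pc-t^{l}w_{[l]}\,,
\]
where $c$ is linear in the shifts of $w$, with coefficients polynomial in $t$
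and $t^{+}$. For
\[
y=(t\,,\ x^{2}+h\,,\ (1+u^{2})^{-1}-1+c\,,\ u^{3}-w_{[l]})
\]
we obtain
\[
w=y^{2}-ty^{2}_{[1]}-p(1+y^{3})-t^{l}y^{4}\,.
\]
Since $t$ and $p$ are given by $y^{1}$, this determines $w$ and then all
other variables, so $y$ is a flat output. Finally, delay each of
$u^{2},u^{3},w$ by one step. The result is a flat polynomial system with five
states, four inputs and $\Rank(B)=4$. Each of its flat outputs is also a flat
output of \eqref{eq:long} with the redundant input $w$, and therefore has
order at least $l+1$.

\section{Conclusion}

For analytic submersive discrete-time systems, forward-flatness around an
equilibrium is, up to redundant inputs, equivalent to a linear B\'ezout
identity. The number of inputs is arbitrary, and the equilibrium may be
singular. The sequence of modules takes over the role of the distributions of
\cite{Test}, and the triangular parameterization \eqref{eq:triangular}
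remains available where the normal form of \cite{NormalForm} does not exist.
By Theorem~\ref{thm:nocancel}, the equivalence would be false without the
redundant inputs. We leave open how many of them a given system needs, and in
particular when none is needed.

\appendix

\subsection{Proof of Lemma \ref{lem:flows}}

For $\eta\in M$, consider the pullback
\[
\Phi^{*}\eta=(\partial_{x}\Phi)^{-1}(\eta\circ\Phi)
=(\phi^{d}_{w^{d}})^{*}\cdots(\phi^{1}_{w^{1}})^{*}\eta\,.
\]
Its Taylor coefficient at $w^{\alpha}$ is the iterated bracket
\[
\tfrac{1}{\alpha!}\,\mathrm{ad}_{\xi_{d}}^{\alpha_{d}}\cdots
\mathrm{ad}_{\xi_{1}}^{\alpha_{1}}\eta\in M\,.
\]
We can therefore write $\Phi^{*}\eta=\eta+\sum w^{i}\rho_{i}$, where all
Taylor coefficients of the $\rho_{i}$ lie in $M$. By Lemma~\ref{lem:coeff},
\[
\Phi^{*}\eta\equiv\eta\mod(w)\,\cO_{x,w}M\,.
\]
Nakayama's lemma shows that the pullbacks $\Phi^{*}\eta$ generate
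$\cO_{x,w}M$. Multiplication by $\partial_{x}\Phi$ gives the first assertion.

By the chain rule,
\[
(\partial_{x}\Phi)^{-1}\partial_{w^{i}}\Phi
=(\phi^{d}_{w^{d}})^{*}\cdots(\phi^{i+1}_{w^{i+1}})^{*}\xi_{i}\,.
\]
As above, this vector is congruent to $\xi_{i}$ modulo $(w)\,\cO_{x,w}M$. If
the $\xi_{i}$ generate $M$, then these $d$ vectors generate $\cO_{x,w}M$,
again by Nakayama's lemma. Multiplication by $\partial_{x}\Phi$ gives the
second assertion.

\subsection{Proof of Theorem \ref{thm:nocancel}}

It remains to exclude a flat output with two components. By Taylor expansion,
it suffices to exclude a formal one. So in this proof $\cR$ consists of
formal power series, and $\cK$ is its field of fractions. Since $f$ is a
submersion, $\delta$ is injective and extends to $\cK$. Suppose that $y$ is a
flat output, and use its shifts as coordinates. Let $\tau$ and $\alpha$ be
the highest shifts of $y$ that occur in $t_{0}$ and in $a_{0}$. We shall find
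a derivation which has a pole along $p_{k}=0$, although its components in
these coordinates have none.

\emph{Step 1: The order of vanishing along $p_{k}=0$.} At the origin,
$\mathrm{d}p_{0}=(\delta-1)\mathrm{d}t_{0}$ and
$\mathrm{d}a_{0}=\mathrm{d}p_{1}$. Hence $\mathrm{d}t_{0}$ and
$\mathrm{d}u^{2}$ generate the free module $L$ of rank two from
Section~\ref{sec:flat}, and $\mathrm{d}t_{0}\notin\delta L$. This means that
$\partial_{y}t_{0}\neq0$ at the origin, and so
$\partial_{y_{[k]}}p_{k}\neq0$ at the origin. Thus $p_{k}$ is a prime
element, and $p_{k}=0$ can be solved for a component of $y_{[k]}$. Let
$\nu_{k}$ be the valuation of $\cK$ that counts factors $p_{k}$. A nonzero
series which is independent of $y_{[k]}$ has $\nu_{k}=0$. In particular,
$\nu_{k}(p_{k+1})=0$.

Choose $i$ with $\lambda=\partial t_{0}/\partial y^{i}_{[\tau]}\neq0$. Then
\[
\partial p_{k}/\partial y^{i}_{[k+\tau+1]}=\delta^{k+1}(\lambda)
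\]
is nonzero and independent of $y_{[k]}$, so it is not divisible by $p_{k}$.
Differentiation with respect to $y^{i}_{[k+\tau+1]}$ therefore lowers the
valuation of every nonzero multiple of $p_{k}$ by exactly one. Such a
multiple must depend on $y^{i}_{[k+\tau+1]}$, and we conclude that
\begin{equation}\label{eq:val}
\nu_{k}(h)=0\quad\text{for all } h(y,\dots,y_{[k+\tau]})\neq0\,.
\end{equation}
In particular, $\nu_{k}(p_{k-1})=0$ for $k\geq1$.

\emph{Step 2: Derivations that keep all $t_{j}$ fixed.} By
\eqref{eq:relation}, the $2q+5$ forms
$\mathrm{d}t_{0},\dots,\mathrm{d}t_{q+2}$,
$\mathrm{d}a_{0},\dots,\mathrm{d}a_{q+1}$ span over $\cK$ the same space as
the differentials of the $2q+5$ coordinates $x,u,\dots,u_{[q]}$. So the
$\mathrm{d}t_{j}$ and $\mathrm{d}a_{j}$ with $j\geq0$ are a basis of the
one-forms. Let $X_{j}(h)$ be the coefficient of $\mathrm{d}a_{j}$ in
$\mathrm{d}h$. These derivations satisfy $X_{0}\delta=0$ and
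$X_{j+1}\delta=\delta X_{j}$. Consequently, $X_{j}(y_{[i]})=0$ for $i>j$, and
\[
X_{j}(y_{[i]})=\delta^{i}(X_{j-i}(y))\quad\text{for } i\leq j\,.
\]
From $X_{0}(a_{0})=1$ we get $X_{0}(y)\neq0$. Let $\sigma$ be the largest
index with $X_{\sigma}(y)\neq0$. For $j\geq\sigma$, the vector
$X_{j}(y_{[i]})$ vanishes unless $j-\sigma\leq i\leq j$, and it is nonzero at
both ends of this range.

\emph{Step 3: The components of $X_{k}$ have a common valuation.} Fix
$k>2\sigma+\alpha$. Consider the derivations
\[
V=\sum_{i=k-\sigma}^{k}c_{i}\,\partial_{y_{[i]}}\,,\quad c_{i}\in\cK^{2}\,,
\]
which satisfy the linear equations
\begin{equation}\label{eq:vertical}
V(t_{0})=\dots=V(t_{k})=0\,.
\end{equation}
One of them is $X_{k}$. Every such $V$ annihilates $t_{j}$ and $a_{j}$ for
$j>k$. It also annihilates $a_{j}$ for $j<\sigma$, since then
$j+\alpha<k-\sigma$. Hence $V=\sum_{j=\sigma}^{k}\gamma_{j}X_{j}$. If $j$ is
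the least index with $\gamma_{j}\neq0$, then $V(y_{[j-\sigma]})\neq0$ by
Step~2, which forces $j=k$. So the solutions of \eqref{eq:vertical} are the
multiples of $X_{k}$.

The coefficients of \eqref{eq:vertical} depend only on
$y,\dots,y_{[k+\tau]}$. By Cramer's rule, there is a nonzero solution whose
components are series in these variables. By \eqref{eq:val}, all nonzero
components of the vectors $X_{k}(y_{[i]})$ therefore have the same valuation
$\nu_{k}$.

\emph{Step 4: The contradiction.} Among the coordinates $x,u,u_{[1]},\dots$,
the derivation $X_{0}$ acts only on $x^{3}$ and $u^{2}$, with
$X_{0}(a_{0})=1$ and $X_{0}(e_{0})=1/p_{1}$. Thus
$X_{0}(y)\in p_{1}^{-1}\cR^{2}$, and
\[
0\neq X_{k}(y_{[k]})\in p_{k+1}^{-1}\cR^{2}\,.
\]
Since $\nu_{k}(p_{k+1})=0$, the common valuation of Step~3 is nonnegative. By
the chain rule, $\nu_{k}(X_{k}(h))\geq0$ for every $h\in\cR$. However,
$e_{k-1}\in\cR$, and \eqref{eq:relation} gives
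\[
X_{k}(e_{k-1})=-p_{k-1}/p_{k}\,,
\]
which has valuation $-1$. Hence \eqref{eq:nocancel} has no flat output around
the origin.

\begin{thebibliography}{99}

\bibitem{FLMR} M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness
and defect of non-linear systems: introductory theory and examples,''
\emph{Int. J. Control}, vol.~61, pp.~1327--1361, 1995.

\bibitem{Levine} J.~L\'evine, ``On necessary and sufficient conditions for
differential flatness,'' \emph{Appl. Algebra Engrg. Comm. Comput.}, vol.~22,
pp.~47--90, 2011.

\bibitem{KaldmaeKotta} A.~Kaldm\"ae and \"U.~Kotta, ``On flatness of
discrete-time nonlinear systems,'' in \emph{Proc. 9th IFAC Symposium on
Nonlinear Control Systems}, 2013, pp.~588--593.

\bibitem{Trajectory} J.~Diwold, B.~Kolar, and M.~Sch\"oberl, ``A
trajectory-based approach to discrete-time flatness,'' \emph{IEEE Control
Syst. Lett.}, vol.~6, pp.~289--294, 2022.

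\bibitem{ABKM} E.~Aranda-Bricaire, \"U.~Kotta, and C.~H. Moog,
``Linearization of discrete-time systems,'' \emph{SIAM J. Control Optim.},
vol.~34, pp.~1999--2023, 1996.

\bibitem{Kaldmae} A.~Kaldm\"ae, ``Algebraic necessary and sufficient
condition for difference flatness,'' \emph{Int. J. Control}, vol.~95,
pp.~2307--2314, 2022.

\bibitem{Decomposition} B.~Kolar, M.~Sch\"oberl, and J.~Diwold,
``Differential-geometric decomposition of flat nonlinear discrete-time
systems,'' \emph{Automatica}, vol.~132, 109828, 2021.

\bibitem{Test} B.~Kolar, J.~Diwold, and M.~Sch\"oberl, ``Necessary and
sufficient conditions for difference flatness,'' \emph{IEEE Trans. Automat.
Control}, vol.~68, pp.~1715--1721, 2023; arXiv:1909.02868.

\bibitem{Grizzle} J.~W. Grizzle, ``Feedback linearization of discrete-time
systems,'' in \emph{Analysis and Optimization of Systems}, Lecture Notes in
Control and Information Sciences, vol.~83. Springer, 1986, pp.~273--281.

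\bibitem{NormalForm} J.~Diwold, B.~Kolar, and M.~Sch\"oberl, ``A normal form
for two-input flat nonlinear discrete-time systems,'' arXiv:2004.09437, 2020.

\bibitem{Dual} B.~Kolar, J.~Schrotshamer, and M.~Sch\"oberl, ``A dual
geometric test for forward-flatness,'' \emph{Automatica}, vol.~179, 112425,
2025.

\bibitem{Backward1} J.~Schrotshamer, B.~Kolar, and M.~Sch\"oberl, ``Testing
backward-flatness of nonlinear discrete-time systems,'' arXiv:2602.08385,
2026.

\bibitem{Backward2} B.~Kolar, J.~Schrotshamer, and M.~Sch\"oberl, ``A
geometric characterization of backward-flat nonlinear discrete-time
systems,'' arXiv:2612.13286, 2026.

\bibitem{KLO} Y.~J. Kaminski, J.~L\'evine, and F.~Ollivier, ``Intrinsic and
apparent singularities in flat differential systems,'' arXiv:1701.00670,
2017.

\bibitem{QR} A.~Quadrat and D.~Robertz, ``On the blowing-up of stably free
behaviours,'' in \emph{Proc. 44th IEEE Conference on Decision and Control and
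European Control Conference}, 2005.

\bibitem{AS} I.~Androulidakis and G.~Skandalis, ``The holonomy groupoid of a
singular foliation,'' \emph{J. Reine Angew. Math.}, vol.~626, pp.~1--37,
2009.

\bibitem{Williams} R.~F. Williams, ``Classification of subshifts of finite
type,'' \emph{Ann. of Math.}, vol.~98, pp.~120--153, 1973.

\bibitem{Popescu} D.~Popescu, ``General N\'eron desingularization and
approximation,'' \emph{Nagoya Math. J.}, vol.~104, pp.~85--115, 1986.

\bibitem{CPR} F.-J. Castro-Jim\'enez, D.~Popescu, and G.~Rond, ``Linear
nested Artin approximation theorem for algebraic power series,''
\emph{Manuscripta Math.}, vol.~158, pp.~55--73, 2019.

\bibitem{Stafford} J.~T. Stafford, ``Stably free, projective right ideals,''
\emph{Compositio Math.}, vol.~54, pp.~63--78, 1985.

\end{thebibliography}

\end{document}
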